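# Globally convergent rank-one secant methods without restarts for nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theory of Birgin, Krejić and Martínez for inexact quasi-Newton methods requires periodic Jacobian restarts. We remove them for rank-one secant updates that satisfy the usual angle condition. Suppose that the Jacobian is locally Lipschitz, and nonsingular on a bounded initial level set of the residual. We give an algorithm that uses only function values, never resets its matrix, and converges superlinearly to a solution from any initial matrix. After finitely many iterations it is the ordinary secant iteration with a bound on the step length. Its R-order per function evaluation is at least $2^{1/N}$, where $N=n(n+3)/2$ and $n$ is the dimension. The column-updating formula is covered unchanged. The inverse column-updating formula is covered, with R-order at least $2^{1/(2n)}$, if it starts from a nonsingular matrix and is safeguarded against singularity. Linear systems may be solved inexactly, with a relative tolerance of the order of the current residual.

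**Key words:** Nonlinear systems, inexact quasi-Newton methods, column-updating methods, restarts, global convergence, superlinear convergence.

**AMS classification:** 65H10.

**Short title:** Secant methods without restarts.

## 1 Introduction

Secant methods are a standard alternative to Newton's method when derivatives are expensive. We study them for the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is assumed throughout to have a locally Lipschitz Jacobian $J$. After a step $s$ that changes $F$ by $y$, a rank-one secant method replaces its approximate Jacobian $B$ by

$$B_+=B+(y-Bs)v^T,\qquad v^Ts=1. \tag{2}$$

The usual restriction on $v$ is the angle condition

$$\|v\|\,\|s\|\le 1/\gamma \tag{3}$$

with a fixed $\gamma>0$. Broyden's method [3] takes $v$ parallel to $s$. The column-updating method [15] takes $v$ parallel to the coordinate vector of the largest component of $s$. The inverse column-updating method [17] applies the same idea to $B^{-1}$.

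The resulting directions need not reduce $\|F\|$, and this makes globalization difficult. Birgin, Krejić and Martínez [1, Theorems 2 and 3] treat all updates with weak bounded deterioration, a class that contains (2)–(3). They assume that $J^{-1}$ is bounded on $\mathbb R^n$, use a global Lipschitz constant for $J$, and reset $B_k=J(x_k)$ at least once every $m$ iterations. They prove that the iterates are unbounded or converge to a solution, superlinearly if the forcing terms vanish. Their reason for restarting is the conjecture that column-updating methods otherwise fail to converge even locally.

Global convergence without restarts is known for Broyden-like updates, by Griewank [10] and Li and Fukushima [13]. Burdakov and Kamandi [4] extended it to multipoint secant and interpolation updates. These analyses rest on a least-change property, which column updates lack. The constrained method of [9] allows general matrices, but its convergence to a solution is proved under an inexact Newton condition involving the true Jacobian. Recent global rates concern specially designed updates for monotone equations [11] or strongly convex minimization [12].

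For column updates, local convergence was proved with restarts in [8, 15]; see also [16]. The closest result to ours is due to Lopes and Martínez [14]. They showed that the inverse method is R-superlinear if it converges, and that it converges locally without restarts when $n=2$. We know of no earlier theorem that gives convergence of these methods without restarts for $n\ge3$.

Here we eliminate the restarts in every dimension, for every update (2)–(3) and for safeguarded inverse updates.

* Near a solution with nonsingular Jacobian, a mild bound on the step length gives R-superlinear convergence (Theorem 1). The initial matrix is arbitrary, provided that the initial residual is small enough in terms of its size. Under (3) the matrices may even be singular.
* If the initial level set of $\|F\|$ is bounded and $J$ is nonsingular on it, a derivative-free globalization converges to a solution. It eventually coincides with the local method (Theorem 2). These assumptions on $F$ are weaker than those used in [1].

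The globalization takes several secant steps between line searches, and the linear systems must be solved more accurately than in [1]. Some restriction on the updates is unavoidable. The constant choice $B_k=-I$ for $F(x)=x$ has weak bounded deterioration and produces only ascent directions.

Our proof lets the matrices deteriorate. The logarithms of their norms grow at most polynomially in the number of steps, whereas the residual is nearly squared within a fixed number of steps. The second fact builds on Gay's theorem [7] that rank-one secant methods with nonsingular matrices solve linear systems in $2n$ steps; see also O'Leary [18]. We prove a quantitative version that allows singular matrices, shortened steps and perturbations.

Section 2 contains the local algorithm and its analysis. Section 3 contains the global algorithm and the main theorem. Conclusions are given in Section 4.

## 2 Local algorithm and convergence

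Norms are Euclidean, and $S(x,r)$ is the closed ball with center $x$ and radius $r$. Put

$$N=\frac{n(n+3)}2,\qquad \Delta(g)=\exp\sqrt{\max\{0,\log(1/g)\}}\quad(g>0).$$

Fix $0<\gamma\le1/(3n)$. The upper bound is harmless, since decreasing $\gamma$ admits more updates. One of the following two rules is used throughout a run. Subject to that rule, $v$ may be chosen in any way at each step.

**Direct rule.** The update is (2), with $v$ satisfying (3). The matrices may be singular.

**Inverse rule.** Here $B$ is nonsingular and $y\ne0$. The update is (2) with $v=B^Tw/(w^TBs)$, where $w\neq0$ satisfies

$$|w^Ty|\ge\gamma\|w\|\|y\|,\qquad |w^TBs|\ge\gamma\|w\|\|Bs\|. \tag{4}$$

By the Sherman–Morrison formula, $B_+$ is then nonsingular and

$$B_+^{-1}=B^{-1}+\frac{(s-B^{-1}y)w^T}{w^Ty}. \tag{5}$$

Broyden's good method and the column-updating method obey the direct rule. Broyden's bad method and the inverse column-updating method use (5) with a unit vector $w$ such that $|w^Ty|\ge\|y\|/\sqrt n$. For them, the second inequality in (4) is an added safeguard.

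If the safeguard fails, replace $w$ by $w\pm e_i/(2\sqrt n)$. Here $i$ indexes a component of $Bs$ of largest modulus, and the sign avoids cancellation in $w^TBs$. The new vector satisfies $\|w\|\le3/2$, $|w^Ty|\ge\|y\|/(2\sqrt n)$ and $|w^TBs|\ge\|Bs\|/(2n)$, so (4) holds. The inverse column update then changes at most two columns.

We measure the size of a matrix by

$$b(B)=\begin{cases}\log(2+\|B\|)&\text{under the direct rule},\\ \log(2+\|B\|+\|B^{-1}\|)&\text{under the inverse rule}.\end{cases}$$

The local algorithm is applied to $G=F-a$, where $a$ is a constant vector. It starts from a point $u_0$ and a matrix $B_0$.

**Algorithm 1. (Local algorithm)**

**Step 1.** (Compute the step) Put $g_j=\|G(u_j)\|$ and stop if $g_j=0$. Otherwise find $s_j$ and $\alpha_j\in[0,1]$ such that

$$\|B_js_j+\alpha_jG(u_j)\|\le\min\{1/2,g_j\}\,g_j, \tag{6}$$

$$\|s_j\|\le\Delta(g_j)g_j,\quad\text{with equality if }\alpha_j<1. \tag{7}$$

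**Step 2.** (Update) Set $u_{j+1}=u_j+s_j$ and $y_j=G(u_{j+1})-G(u_j)$. Obtain $B_{j+1}$ from $(B_j,s_j,y_j)$ by the chosen rule, with vector $v_j$.

**Remark.** We call a step *full* if $\alpha_j=1$ and *short* otherwise. Step 1 can always be carried out, and it gives $s_j\ne0$. If $B_j$ is nonsingular, compute an inexact quasi-Newton direction and shorten it if it violates (7). If $B_j$ is singular, take $\alpha_j=0$ and a null vector of the required length. The use of null vectors is not new; we recall it from Griewank's treatment of singular approximations (cf. [10]). Tolerances such as (6) come from [5].

Let $\Omega$ be a compact set on which $J$ is nonsingular. There are constants $\Lambda\ge2$ and $L,\rho>0$ with $L\rho\Lambda\le1$ such that, for every $x\in\Omega$, the norms of $J(x)$ and $J(x)^{-1}$ are at most $\Lambda/2$ and $J$ is $L$-Lipschitz on $S(x,\rho)$. For $u,u'\in S(x,\rho)$ we have $\|F(u')-F(u)-J(x)(u'-u)\|\le\|u'-u\|/\Lambda$. Hence

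$$\|u'-u\|/\Lambda\le\|F(u')-F(u)\|\le\Lambda\|u'-u\|. \tag{8}$$

**Lemma 1.** *Let $B_0,B_1,\dots$ be obtained by one of the two rules from pairs with $\|s_j\|/\Lambda\le\|y_j\|\le\Lambda\|s_j\|$. There is $c_0$, depending only on $\gamma$ and $\Lambda$, such that*

$$\max\{b(B_j),\ \log(\|v_j\|\|s_j\|)\}\le c_0\,b(B_0)(j+1)^2.$$

*Proof.* Put $K=1+(1+\Lambda)/\gamma$. Under the direct rule, (2) and (3) give $1+\|B_{j+1}\|\le K(1+\|B_j\|)$, and the claim follows.

Under the inverse rule, write $H_j=B_j^{-1}$. By (4) and (5), $1+\|H_{j+1}\|\le K(1+\|H_j\|)$. Moreover, $\|v_j\|\le\|B_j\|/(\gamma\|B_js_j\|)$ and $\|s_j\|\le\|H_j\|\|B_js_j\|$. Therefore

$$\|v_j\|\|s_j\|\le\|B_j\|\|H_j\|/\gamma,\qquad \|B_{j+1}\|\le K(1+\|H_j\|)\|B_j\|.$$

Taking logarithms and summing gives

$$\log(1+\|H_j\|)\le b(B_0)+j\log K,\qquad \log\|B_j\|\le(j+1)b(B_0)+j^2\log K.$$

Since $b(B_0)\ge\log2$, the claim follows. $\square$

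The next two lemmas concern a normalized problem whose Jacobian is the identity, exactly or approximately. To a matrix $C$ and a residual vector $z$ we attach the polynomials

$$P(\zeta)=\det\big(I-(1-\zeta)C\big),\qquad \Psi(\zeta)=\operatorname{adj}\big(I-(1-\zeta)C\big)z,$$

where adj denotes the adjugate. They satisfy

$$\deg P\le n,\qquad \deg\Psi\le n-1,\qquad P(1)=1,\qquad\Psi(1)=z. \tag{9}$$

**Lemma 2.** *Suppose that $Cs+\alpha z=0$ and $v^Ts=1$. The polynomials attached to $C_+=C+(s-Cs)v^T$ and $z_+=z+s$ are*

$$P_+=\zeta\big(P-\alpha(1-\zeta)v^T\Psi\big),\qquad \Psi_+=\zeta\Psi+\big(P+(1-\alpha)(1-\zeta)v^T\Psi\big)s.$$

*Proof.* Put $\omega=1-\zeta$, $T=I-\omega C$ and $T_+=I-\omega C_+$. It suffices to prove the identities for $\zeta$ near $1$, where $T$ and $T_+$ are nonsingular. Let $\xi=T^{-1}z=\Psi/P$ and $\nu=v^T\xi$.

Since $Ts=s+\omega\alpha z$, we have $T(s+\zeta\alpha\xi)=s+\alpha z=s-Cs$. Thus

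$$T_+=T-\omega(s+\alpha z)v^T=T\big(I-\omega(s+\zeta\alpha\xi)v^T\big).$$

Taking determinants gives $P_+=\zeta(1-\alpha\omega\nu)P$, which is the first identity.

Next, $T_+s=\zeta s$ and $T_+\xi=(1-\alpha\omega\nu)z-\omega\nu s$. Consequently,

$$T_+\big[\zeta\xi+(1+(1-\alpha)\omega\nu)s\big]=\zeta(1-\alpha\omega\nu)(z+s).$$

Multiply by $PT_+^{-1}$. The right side becomes $P_+T_+^{-1}z_+=\Psi_+$, which proves the second identity. $\square$

With $\alpha=1$, every two steps put a further factor $\zeta$ into both polynomials. By (9), the residual vanishes within $2n$ steps, as in Gay's theorem. The recurrences are linear in $(P,\Psi)$, and this lets us control perturbations.

**Lemma 3.** *There is $\kappa\ge1$, depending only on $n$, with the following property. Let $\beta\ge2$, $D\ge1$ and $\delta,\delta'>0$ satisfy $\beta^\kappa(\delta+\delta')\le1/2$. Suppose that, for $0\le j<p$, we have $\alpha_j\in[0,1]$ and*

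1. *$C_{j+1}=C_j+(z_{j+1}-z_j-C_js_j)v_j^T$ and $v_j^Ts_j=1$;*
2. *$\|C_j\|\le\beta$, $\ \|v_j\|\|s_j\|\le\beta$, $\ \|z_j\|\le\beta\|s_j\|$ and $\|s_j\|\le D\|z_j\|$;*
3. *$\|C_js_j+\alpha_jz_j\|\le\delta\|s_j\|$ and $\|z_{j+1}-z_j-s_j\|\le\delta\|s_j\|$;*
4. *$\|z_j\|\le\delta'\|s_j\|$ whenever $\alpha_j<1$.*

*Suppose also that $p=N$, or that $p=2n$ and all $\alpha_j$ equal $1$. Then, for some $j\le p$,*

$$\|z_j\|\le(\beta D)^\kappa\delta\|z_0\|.$$

*Proof.* Write $X\lesssim Y$ if $X\le\beta^{k}Y$, and $X\preceq Y$ if $X\le(\beta D)^{k}Y$, for some exponent $k$ depending only on $n$. Since $\beta\ge2$, this notation absorbs constants that depend on $n$. The number of such inequalities combined below is bounded in terms of $n$, so one exponent $\kappa$ can be chosen at the end.

For a scalar or vector polynomial $f=\sum f_i\zeta^i$, put $[f]_m=\sum_{i<m}\|f_i\|$ and $[f]=\sum_i\|f_i\|$. Then

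$$[\zeta f]_{m+1}=[f]_m\le[f]_{m+1},\qquad [(1-\zeta)f]_m\le2[f]_m.$$

Let $P_j,\Psi_j$ be the polynomials attached to $(C_j,z_j)$.

*Perturbed recurrences.* The matrix $\tilde C=C_j-(C_js_j+\alpha_jz_j)v_j^T$ satisfies $\tilde Cs_j+\alpha_jz_j=0$ and $\|\tilde C-C_j\|\le\beta\delta$. Lemma 2 applies to $(\tilde C,z_j)$ and produces the pair

$$\tilde C_+=C_j+(s_j-C_js_j)v_j^T,\qquad \tilde z_+=z_j+s_j.$$

By hypotheses 1–3, $\|\tilde C_+-C_{j+1}\|\le\beta\delta$ and $\|\tilde z_+-z_{j+1}\|\le\delta\|s_j\|$.

All four matrices have norm $\lesssim1$, and $z_j,\tilde z_+,z_{j+1}$ have norm $\lesssim\|s_j\|$. The coefficients of $\det(I-(1-\zeta)C)$ and $\operatorname{adj}(I-(1-\zeta)C)$ are fixed polynomials of degree at most $n$ in the entries of $C$. On a ball of radius $\lesssim1$, their values and Lipschitz constants are therefore $\lesssim1$.

It follows that $[\Psi_j]\lesssim\|z_j\|$. It also follows that removing the tildes changes each $P$ by $\lesssim\delta$ and each $\Psi$ by $\lesssim\delta\|s_j\|$. Since $\|v_j\|\|s_j\|\le\beta$, we obtain

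$$P_{j+1}=\zeta\big(P_j-\alpha_j(1-\zeta)v_j^T\Psi_j\big)+\pi_j, \tag{10}$$

$$\Psi_{j+1}=\zeta\Psi_j+\big(P_j+(1-\alpha_j)(1-\zeta)v_j^T\Psi_j\big)s_j+\chi_j, \tag{11}$$

with $[\pi_j]\lesssim\delta$ and $[\chi_j]\lesssim\delta\|s_j\|$.

*Levels.* Hypotheses 2 and 3 give $\|z_{j+1}\|\le(\beta+2)\|s_j\|$ and $\|s_j\|\le D\|z_j\|$. Hence

$$\|z_{j+1}\|\preceq\|z_j\|,\qquad\|z_{j+1}\|\|v_j\|\preceq1,\qquad\|s_j\|\preceq\|z_0\|.$$

Put $\epsilon=\delta\|z_0\|$. Say that the index $j$ *has level $m$* if

$$\|z_j\|[P_j]_m+[\Psi_j]_m\preceq\epsilon.$$

Index $0$ has level $0$. From (10) and (11),

$$[P_{j+1}]_{m+1}\le[P_j]_m+2\|v_j\|[\Psi_j]_m+[\pi_j], \tag{12}$$

$$[\Psi_{j+1}]_m\le[\Psi_j]_m+\|s_j\|\big([P_j]_m+2\|v_j\|[\Psi_j]_m\big)+[\chi_j].$$

Suppose that $j$ has level $m$. By induction, every index $i$ with $j<i\le p$ has level $m$ and satisfies

$$\|z_i\|[P_i]_{m+1}\preceq\epsilon. \tag{13}$$

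If $j<i<p$ and $\alpha_i=1$, then (11) and (13) give

$$[\Psi_{i+1}]_{m+1}\le[\Psi_i]_m+\|s_i\|[P_i]_{m+1}+[\chi_i]\preceq\epsilon.$$

Together with (13) at $i+1$, this shows that $i+1$ has level $m+1$.

If an index $j$ has level $n$, then $\|z_j\|\le[\Psi_j]_n\preceq\epsilon$ by (9), and we are done. When all $\alpha_i$ equal $1$, index $2n$ has level $n$. This settles that case.

*Short steps.* Let $p=N$, and define $N_0=0$ and $N_{m+1}=N_m+n-m+1$. Then $N_n=N$. Suppose that some $j\le N_m$ has level $m<n$. If $\alpha_i=1$ for some $i\in\{j+1,\dots,j+n-m\}$, then $i+1\le N_{m+1}$ has level $m+1$, and we continue from there.

Otherwise, hypothesis 4 applies to all these $i$ and gives $\|v_i\|[\Psi_i]\lesssim\delta'$. By (12), for some $\kappa_1$ depending only on $n$ and for every $q$,

$$[P_{i+1}]_{q+1}\le[P_i]_q+\beta^{\kappa_1}(\delta+\delta').$$

Apply this $n-m$ times and use (9):

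$$1\le[P_{j+n-m+1}]_{n+1}\le[P_{j+1}]_{m+1}+n\beta^{\kappa_1}(\delta+\delta').$$

For $\kappa\ge\kappa_1+\log_2n$, the last term is at most $1/2$. Then $[P_{j+1}]_{m+1}\ge1/2$, and (13) yields $\|z_{j+1}\|\preceq\epsilon$.

Thus either the conclusion is reached along the way, or some index $j\le N$ has level $n$. $\square$

**Lemma 4.** *Let $\Omega$ be a compact set on which $J$ is nonsingular. There are $c\ge1$ and $\ell_*\ge4c^2$, depending only on $n,\Lambda,L,\rho$, such that the following holds. Start Algorithm 1 at $u_0\in\Omega$ with $g_0=e^{-\ell}$, where $\ell\ge\ell_*$.*

*(a) The first $N$ steps, or all the steps if the algorithm stops earlier, are well defined. For $j\le N$,*

$$g_j\le e^{-\ell/2},\qquad\|u_j-u_0\|\le\min\{\rho,e^{-\ell/2}\}.$$

*(b) Suppose that $b(B_j)$ and $\log(\|v_j\|\|s_j\|)$ are at most $\sqrt\ell/c$ for $j<N$. Then, for some $j\le N$,*

$$g_j\le\exp(-2\ell+c\sqrt\ell)\le g_0^{3/2}.$$

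*If the first $2n$ steps are full, one can take $j\le2n$.*

*Proof.* Put $c=2N+8\kappa+2$ and $Q=\Delta(g_0)=e^{\sqrt\ell}$. As $\ell\to\infty$, we have $Q\to\infty$, while $Q^kg_0^{1/2}\to0$ for each fixed $k$. We take $\ell_*$ large enough for the finitely many inequalities below that rely on these two facts.

(a) We prove by induction that

$$g_j\le Q^{2j}g_0,\qquad\|s_j\|\le Q^{2j+1}g_0.$$

The function $\Delta$ is nonincreasing, and $g\Delta(g)$ is increasing for $g\le e^{-1/4}$. So the first bound implies the second by (7). Summing the steps gives

$$\|u_{j+1}-u_0\|\le Q^{2N}g_0\le\min\{\rho,e^{-\ell/2}\}\qquad(j<N).$$

Hence (8) applies. It gives $y_j\ne0$ and $g_{j+1}\le(1+\Lambda)Q^{2j+1}g_0\le Q^{2j+2}g_0$. This completes the induction and proves (a).

(b) Let $p=2n$ if the first $2n$ steps are full, and $p=N$ otherwise. We may assume that $g_j>g_0^2$ for all $j\le p$. With (a), this gives $Q^{1/2}\le\Delta(g_j)\le Q^2$. We apply Lemma 3 with

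$$C_j=J(u_0)^{-1}B_j,\qquad z_j=J(u_0)^{-1}G(u_j),$$

$$\beta=Q^{2/c},\qquad D=\Lambda Q^2,\qquad\delta=Q^{2N+1}g_0,\qquad\delta'=\Lambda Q^{-1/2}.$$

Hypothesis 1 is (2). Note that $g_j/\Lambda\le\|z_j\|\le\Lambda g_j$ and $\|B_j\|\le Q^{1/c}$.

For a short step, (7) gives $g_j\le Q^{-1/2}\|s_j\|$, which implies hypothesis 4. For a full step, (6) gives $g_j\le2\|B_js_j\|$. In both cases $g_j\le2Q^{1/c}\|s_j\|$. Hypothesis 2 follows from this bound, (7) and $2\Lambda\le Q^{1/c}$.

Hypothesis 3 follows from

$$\|C_js_j+\alpha_jz_j\|\le\Lambda g_j^2\le2\Lambda Q^{1/c}Q^{2N}g_0\|s_j\|,$$

$$\|z_{j+1}-z_j-s_j\|\le\Lambda LQ^{2N}g_0\|s_j\|.$$

Finally, $\beta^\kappa\le Q^{1/4}$, so $\beta^\kappa(\delta+\delta')\le1/2$. Since $\beta D\le Q^3$, Lemma 3 gives some $j\le p$ with

$$g_j\le\Lambda^2Q^{3\kappa}\delta g_0\le Q^cg_0^2.$$

The last inequality in (b) holds because $\ell\ge4c^2$. $\square$

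**Theorem 1.** *Assume that $F(x_*)=0$ and that $J(x_*)$ is nonsingular. There are $r,c_1>0$, depending only on $F$, $x_*$ and $\gamma$, with the following property. If*

$$\|u_0-x_*\|\le r,\qquad\|F(u_0)\|\le\exp\big(-c_1b(B_0)^2\big), \tag{14}$$

*then Algorithm 1 with $G=F$ is well defined, and $\|F(u_j)\|\le\|F(u_0)\|^{3/2}$ for some $j\le N$. Either it stops at $x_*$, or there is $c_2>0$ such that*

$$\|u_j-x_*\|=O\big(\exp(-c_2\,2^{j/N})\big). \tag{15}$$

*If only finitely many steps are short, (15) holds with $2n$ in place of $N$. This is always the case under the inverse rule.*

*Proof.* Let $\Omega$ be a closed ball around $x_*$ on which $J$ is nonsingular. Let $r$ be the smaller of its radius and $\rho$. Then (8) holds on $S(x_*,r)$, where $x_*$ is the only zero of $F$.

We may assume that $g_0>0$. Put $\ell_0=\log(1/g_0)$. Since $\ell_0\ge c_1b(B_0)^2$ and $b(B_0)\ge\log2$, we can choose $c_1$, independently of $B_0$, so that $\ell_0\ge\ell_*$, $2\Lambda e^{-\ell_0/2}\le r$, and

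$$c_0\,b(B_0)(i+1)^2N^2\le\sqrt{(3/2)^i\ell_0}\,/c\qquad\text{for all }i\ge0. \tag{16}$$

Until the algorithm stops, we construct indices $0=j_0<j_1<\cdots$ with three properties:

* $j_i\le iN$;
* all points up to $u_{j_i}$ lie in $S(x_*,r)$;
* $\ell_i:=\log(1/g_{j_i})\ge(3/2)^i\ell_0$.

Given $j_i$, Lemma 4(a) and (8) show that

$$\|u_j-x_*\|\le\Lambda e^{-\ell_i}+e^{-\ell_i/2}\le2\Lambda e^{-\ell_i/2}\le r\qquad(j_i\le j\le j_i+N). \tag{17}$$

So Lemma 1 applies to the whole run from $B_0$ through these steps. By (16), the hypothesis of Lemma 4(b) holds at $u_{j_i}$. We obtain $j_{i+1}\le j_i+N$ with

$$\ell_{i+1}\ge2\ell_i-c\sqrt{\ell_i}\ge\tfrac32\ell_i.$$

This completes the construction. The case $i=0$ gives the claim about $\|F(u_0)\|^{3/2}$.

Suppose that the run is infinite. The numbers $c/(2\sqrt{\ell_i})$ are at most $1/4$ and are summable. Hence

$$\ell_i\ge2^i\ell_0\prod_{m\ge0}\Big(1-\frac{c}{2\sqrt{\ell_m}}\Big)=c'\,2^i,\qquad c'>0.$$

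If $j_i\le j<j_{i+1}$, then $i>j/N-1$, so (17) gives (15). If only finitely many steps are short, we can take $j_{i+1}\le j_i+2n$ for large $i$. This gives (15) with $2n$.

Under the inverse rule, (6) and (7) show that a short step requires $\Delta(g_j)\le\frac32\|B_j^{-1}\|$. The logarithm of the right side is $O(j^2)$ by Lemma 1. By (8) and (15), the logarithm of the left side grows at least exponentially in $j$. So only finitely many steps are short. $\square$

## 3 Global algorithm and convergence

Far from a solution we use Algorithm 1 to compute a search direction. We ask it to remove only a fraction $t$ of the current residual. For small $t$ this task is almost linear, and the result is an approximate Newton direction. The device is related to finite-difference Newton–Krylov methods [2] and to the use of secant methods as linear solvers [6].

Choose $x_0$ and a matrix $\bar B_0$, which must be nonsingular under the inverse rule. Given $(x_k,\bar B_k)$, put $f_k=\|F(x_k)\|$ and stop if $f_k=0$. Otherwise put $\theta_k=\min\{1/4,\sqrt{f_k}\}$ and proceed as follows.

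**Algorithm 2. (Global algorithm)**

**Step 1.** (Compute the direction and the matrix)

*Step 1.1.* Set $t\leftarrow1$.

*Step 1.2.* Run Algorithm 1 with $G=F-(1-t)F(x_k)$, $u_0=x_k$ and $B_0=\bar B_k$, until

$$\|G(u_j)\|\le\theta_k\,t f_k. \tag{18}$$

If (18) is not reached within $N$ steps, or if the inverse rule meets $y_j=0$, discard this trial. In that case set $t\leftarrow t^2/2$ and repeat Step 1.2.

*Step 1.3.* Set $t_k=t$, $d_k=(u_j-x_k)/t$ and $\bar B_{k+1}=B_j$.

**Step 2.** (Backtracking) Let $\lambda_k$ be the first $\lambda\in\{1,1/2,1/4,\dots\}$ such that

$$\|F(x_k+\lambda d_k)\|\le(1-\lambda/2)f_k. \tag{19}$$

Set $x_{k+1}=x_k+\lambda_kd_k$.

**Remark.** Test (19) is an instance of the line search test of [1] without its nonmonotone term. No derivative is evaluated. Each $\bar B_k$ comes from $\bar B_0$ by an unbroken chain of updates (2).

**Theorem 2.** *Assume that*

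1. *$J$ is locally Lipschitz on $\mathbb R^n$;*
2. *$\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$ is bounded, and $J$ is nonsingular on $\Omega$;*
3. *the updates obey the direct rule with arbitrary $\bar B_0$, or the inverse rule with nonsingular $\bar B_0$.*

*Then Algorithm 2 is well defined. Either it stops at a solution of (1), or the following statements hold.*

*(i) The sequence $\{x_k\}$ converges to a solution $x_*$, and $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^{3/2})$.*

*(ii) For all large $k$, we have $t_k=\lambda_k=1$. From then on, the points at which $F$ is evaluated form a single run of Algorithm 1 with $G=F$, and they satisfy (15).*

*(iii) As $\varepsilon\to0$, a point with residual at most $\varepsilon$ is found within*

$$N\log_2\log(1/\varepsilon)+O(1)$$

*evaluations of $F$, where the last term does not depend on $\varepsilon$.*

*Under the inverse rule, $N$ can be replaced by $2n$ in the rate in (ii) and in the count in (iii).*

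*Proof.* The set $\Omega$ is compact. We use its constants $\Lambda,L,\rho,\ell_*$ and put $h_*=e^{-\ell_*}$.

*The iteration is well defined.* Suppose that $x_k\in\Omega$ and $f_k>0$. The trial with parameter $t$ starts with $g_0=tf_k$. For small $t$, Lemma 4(a), (8) and Lemma 1 bound $b(B_j)$ and $\log(\|v_j\|\|s_j\|)$ by $c_0b(\bar B_k)N^2$ for $j<N$. This bound does not depend on $t$.

So Lemma 4(b) applies when $t$ is small enough. It gives $g_j\le(tf_k)^{3/2}\le\theta_ktf_k$ for some $j\le N$. Hence Step 1 is finite.

The number $t_k$ is a power of $1/2$. By (18),

$$\|F(x_k+t_kd_k)\|\le(1-t_k+\theta_kt_k)f_k,$$

so (19) holds at $\lambda=t_k$. Thus $\lambda_k\ge t_k$ and $x_{k+1}\in\Omega$.

*The residual tends to zero.* If $t_kf_k>h_*$, then (19) gives $f_k-f_{k+1}\ge h_*/2$.

Now suppose that $t_kf_k\le h_*$. By Lemma 4(a), the accepted point $u_j$ lies in $S(x_k,\rho)$. By (18),

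$$\|F(u_j)-F(x_k)\|\le\tfrac54t_kf_k. \tag{20}$$

Therefore (8) gives $\|d_k\|\le2\Lambda f_k$. Put $R(\lambda)=F(x_k+\lambda d_k)-F(x_k)-\lambda J(x_k)d_k$. Then

$$F(x_k+\lambda d_k)=(1-\lambda)F(x_k)+\frac{\lambda}{t_k}\big(G(u_j)-R(t_k)\big)+R(\lambda).$$

When $\lambda\|d_k\|\le\rho$, we have $\|R(\lambda)\|\le L\lambda^2\|d_k\|^2/2$. For such $\lambda\in[t_k,1]$ it follows that

$$\|F(x_k+\lambda d_k)\|\le(1-\lambda+\lambda\theta_k)f_k+L\lambda^2\|d_k\|^2. \tag{21}$$

Let $\mu=\min\{\rho/(2\Lambda),\,1/(16L\Lambda^2)\}$. By (21), test (19) holds for every $\lambda\in[t_k,1]$ with $\lambda f_k\le\mu$. So either $\lambda_k=1$ or $2\lambda_kf_k>\mu$. In all cases,

$$f_k-f_{k+1}\ge\min\{f_k/2,\ \mu/4,\ h_*/2\}.$$

If the algorithm does not stop, this implies $f_k\to0$.

*Proof of (i).* Choose $k_0$ with $f_{k_0}\le\min\{\mu,h_*,1/16\}$. For $k\ge k_0$ we have $\theta_k=\sqrt{f_k}$, $\lambda_k=1$, and

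$$\|x_{k+1}-x_k\|\le2\Lambda f_k,\qquad f_{k+1}\le\min\{f_k/2,\ f_k^{3/2}+4L\Lambda^2f_k^2\}. \tag{22}$$

The steps are summable, so $x_k\to x_*\in\Omega$ with $F(x_*)=0$. The rate in (i) follows from (22) and (8).

*Proof of (ii) and (iii).* For $k\ge k_0$, Lemma 4(a) keeps each trial inside $S(x_k,\rho)$. Hence all its pairs $(s_j,y_j)$ satisfy the hypothesis of Lemma 1. The matrix $\bar B_k$ results from $\bar B_{k_0}$ by at most $N(k-k_0)$ such updates. Applying Lemma 1 once to this entire chain gives

$$b(\bar B_k)=O(k^2).$$

On the other hand, (22) gives $f_{k+1}\le f_k^{4/3}$ for large $k$. So $\log(1/f_k)$ grows at least exponentially in $k$. Therefore $(x_k,\bar B_k)$ satisfies (14) for all $k$ beyond some $k_1\ge k_0$.

By Theorem 1, the trial with $t=1$ then reaches the residual $f_k^{3/2}=\theta_kf_k$ within $N$ steps, and it is accepted. Since $\lambda_k=1$, the next trial starts from the last point and matrix of this one. The line search needs no new function value.

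The trials thus join into one run of Algorithm 1, with one evaluation per step, whose starting data satisfy (14). Theorem 1 gives (ii) and the statement on the inverse rule. Only finitely many evaluations precede this run, so (15) and (8) give (iii). $\square$

Under the assumptions used in [1], the number of outer iterations has the form known for the damped Newton method [20].

**Corollary 1.** *Assume that $\|J(x)^{-1}\|\le M$ for all $x$, that $J$ is $L$-Lipschitz on $\mathbb R^n$, and that assumption 3 of Theorem 2 holds. Then the conclusions of Theorem 2 hold for every $x_0$. Moreover, for $0<\varepsilon<f_0$, every iterate with*

$$k\ge25LM^2f_0+\log_2(f_0/\varepsilon)$$

*satisfies $f_k\le\varepsilon$. This bound does not depend on $n$, on $\bar B_0$ or on the update.*

*Proof.* Hadamard's theorem [19, Theorem 5.3.10] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. Here $F^{-1}$ is $C^1$ with derivative bounded by $M$, so it is $M$-Lipschitz. Hence $\Omega$ is bounded and Theorem 2 applies.

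Inequality (20) follows from (18) alone, so $\|d_k\|\le\frac54Mf_k$ at every iteration. Inequality (21) now holds for all $\lambda\in[t_k,1]$. Therefore (19) holds for such $\lambda$ whenever $\lambda f_k\le4/(25LM^2)$.

An iteration with $\lambda_k<1$ thus reduces the residual by more than $1/(25LM^2)$. There are at most $25LM^2f_0$ such iterations. Every other iteration at least halves the residual. $\square$

## 4 Conclusions

For rank-one secant updates with the angle condition, the periodic Jacobian restarts of [1] are not needed for global and superlinear convergence. It is enough that the Jacobian be locally Lipschitz and nonsingular on a bounded initial level set. The globalization acts only finitely often. Afterwards the method continues with one function value and one rank-one update per step.

Theorem 1 also bears on the conjecture in [1]. It does not decide the behavior of the uncontrolled column-updating iterations. It shows that any local failure of the direct method is removed by the step bound (7), and that the inverse method needs only the additional test (4).

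Some features of [1] are not retained. The tolerance (6) is tighter than a fixed forcing term, and we do not prove that the matrices converge to $J(x_*)$. The Q-rate in Theorem 2(i) and the bound in Corollary 1 count outer iterations, each of which may contain several secant steps. Per function evaluation we obtain an R-order, which is not claimed to be optimal.

The analysis assumes exact arithmetic, and its constants grow quickly with $n$. The practical efficiency of Algorithm 2 remains to be tested.
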